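# A Coin-Tossing Proof of the Expected Transport Distance Between Poisson Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

The one-dimensional Wasserstein distance between two samples of equal size averages the distances between points of equal rank. For samples generated by two Poisson processes, Jang et al. (2025) showed that each expected distance is a binomial expectation, and that equal rates minimize it when the harmonic mean of the rates is fixed. Their derivation evaluates a double integral and then recovers the binomial form through coefficient identities. We give a short proof that needs neither step. In the pooled process, the $(k+l)$-th spike always lies between the $k$-th spike of one process and the $l$-th spike of the other. Cutting the distance there leaves two pieces whose means are one binomial expectation divided by each of the two rates. A symmetrization gives the minimum and its uniqueness.

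## 1 Introduction

The Wasserstein distance responds in an evident way to a displacement of support, but its response to a difference of rates is less evident when the sample is finite. Jang et al. (2025) analyzed this response using two independent Poisson processes. Their main result, Proposition 3.1, expresses the expected distance between the $k$-th spikes through a binomial distribution and locates its minimum. Their appendix extends the formula to spikes of different ranks $k$ and $l$.

Related expectations have been obtained by explicit calculation. For equal rates, Kranakis (2014) found closed forms for the expected distance, and Kapelko (2015) treated all positive integer moments. For general rates, Forrester (2023) expressed the absolute moments of a difference of gamma variables through hypergeometric functions. The only proof of the binomial form that we know is that of Jang et al. It integrates against two Erlang densities, rewrites the answer using a homogeneous polynomial in the rates, and simplifies the coefficients with two binomial identities, one of which is left to an induction. For the minimum, it checks that equal rates give a stationary point, which does not by itself establish minimality.

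In this paper, we prove the formula for all ranks by counting coin tosses, without evaluating an integral or using a binomial coefficient. We also prove that the minimum is global and unique.

The tools are classical. Pooling two Poisson processes and tossing a fixed number of coins is the textbook way to find which of two spikes comes first (Ross 2014, Chapter 5), and the fixed number of tosses goes back to Fermat's solution of the problem of points. Our counting step is the usual indicator proof of Wald's identity (Wald 1944; Gallager 2013). Janson, Martinez, and Zeilberger (2025) also use that identity in their study of the waiting time for $k$ heads or $l$ tails. The symmetrization is a two-variable case of the convexity argument of Marshall and Proschan (1965). Our contribution is the cut at the $(k+l)$-th pooled spike, which makes these tools yield the binomial form directly.

Section 2 fixes the notation and states the standard fact on which the proof rests. Section 3 presents the results, and Section 4 concludes. Appendix A contains the complete proofs, and Appendix B checks special cases.

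## 2 Background

Let $x_1<x_2<\cdots$ and $y_1<y_2<\cdots$ be the spike times of independent Poisson processes on $(0,\infty)$ with rates $\lambda_1,\lambda_2>0$. The empirical measures $\hat\mu_N,\hat\nu_N$ of their first $N$ spikes satisfy

$$
\mathbb E[W(\hat\mu_N,\hat\nu_N)]=\frac1N\sum_{k=1}^N\mathbb E|x_k-y_k|, \tag{1}
$$

where $W$ is the 1-Wasserstein distance (Bobkov and Ledoux 2019). Throughout, we write

$$
\Lambda=\lambda_1+\lambda_2,\qquad p=\frac{\lambda_1}{\Lambda},\qquad q=\frac{\lambda_2}{\Lambda}.
$$

We use the standard description of the pooled process (Gallager 2013, Section 2.3).

**Pooling.** List the spikes of both processes in increasing order. Set $\xi_j=1$ if the $j$-th spike comes from the first process, and $\xi_j=0$ otherwise. Then the gaps between successive spikes, starting from time $0$, are i.i.d. exponential with mean $1/\Lambda$. The labels $\xi_j$ are i.i.d. with $\mathbb P(\xi_j=1)=p$, and they are independent of the gaps.

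## 3 Rate and Support Difference Encoding Through the Pooled Process

We treat the main result in Section 3.1 and apply it to shifted supports in Section 3.2.

### 3.1 Encoding of Rate Differences

The following statement contains Proposition 3.1 of Jang et al. (2025) and its extension to unequal ranks.

**Proposition 3.1.** *Let $k,l\ge1$ be integers, and let $S_n$ denote a binomial variable with parameters $n$ and $p$.*

*(i) For all $\lambda_1,\lambda_2>0$,*

$$
\mathbb E|x_k-y_l|=\left(\frac1{\lambda_1}+\frac1{\lambda_2}\right)\mathbb E|S_{k+l}-k|. \tag{2}
$$

*In particular,*

$$
\mathbb E|x_k-y_k|=\frac{\lambda_1+\lambda_2}{2\lambda_1\lambda_2}\,\mathbb E\bigl|S_{2k}-(2k-S_{2k})\bigr|. \tag{3}
$$

*(ii) Fix the harmonic mean $2\lambda_1\lambda_2/(\lambda_1+\lambda_2)=C>0$. Then $\mathbb E|x_k-y_k|$ is a strictly increasing function of $|1/\lambda_1-1/\lambda_2|$. It therefore attains its minimum exactly at $\lambda_1=\lambda_2=C$.*

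**Proof.** See Appendix A.1. $\square$

Each term of (2) has a meaning. At the $(k+l)$-th pooled spike, one process has overshot its target rank by $|S_{k+l}-k|$ spikes, and the other falls short by the same number. The factors $1/\lambda_1$ and $1/\lambda_2$ convert these two counts into expected times. By (1), the monotonicity in (ii) also holds for the expected Wasserstein distance at every sample size.

**The infinite-sample case.** The limits in Proposition 3.2 of Jang et al. follow from a variance bound.

**Proposition 3.2.** *Let $\lambda_1\le\lambda_2$, and put $s_k=|x_k-y_k|/k$ and $\delta=1/\lambda_1-1/\lambda_2$. Then*

$$
(\mathbb E[s_k]-\delta)^2+\operatorname{Var}[s_k]\le\frac1k\left(\frac1{\lambda_1^2}+\frac1{\lambda_2^2}\right).
$$

*Hence $\mathbb E[s_k]\to\delta$ and $\operatorname{Var}[s_k]\to0$ as $k\to\infty$.*

**Proof.** See Appendix A.2. $\square$

### 3.2 Encoding of Support Differences

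Jang et al. handle a shift $\Delta t$ by a second integration, which produces a double sum. Conditioning on the number of spikes before $\Delta t$ instead reduces the problem to (2). We write $z^+=\max(z,0)$.

**Proposition 3.3.** *Let $k,l\ge1$ and $\Delta t\ge0$. Let $M$ be Poisson with mean $\lambda_2\Delta t$, and given $M$, let $I$ be binomial with parameters $(k+l-M)^+$ and $p$. Then*

$$
\mathbb E|x_k+\Delta t-y_l|=\left(\frac1{\lambda_1}+\frac1{\lambda_2}\right)\mathbb E|I-k|+\frac{\mathbb E[(M-k-l)^+]}{\lambda_2}. \tag{4}
$$

**Proof.** See Appendix A.3. $\square$

The shift thus gives the second process a head start of $M$ spikes, and only the remaining places among the first $k+l$ are decided by coin tosses.

## 4 Conclusion

The binomial variable in the formula of Jang et al. counts how many of the first $k+l$ pooled spikes belong to the first process. Cutting the distance at the last of these spikes proves the formula, and exchanging the two rescaled spike times proves the minimum. The cut remains valid for time-varying rates, but the pooling description of Section 2 does not, and we claim no formula for that case.

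## References

Bobkov, S.; and Ledoux, M. 2019. *One-Dimensional Empirical Measures, Order Statistics, and Kantorovich Transport Distances.* Memoirs of the American Mathematical Society 261(1259).

Diaconis, P.; and Zabell, S. 1991. Closed form summation for classical distributions: Variations on a theme of de Moivre. *Statistical Science* 6: 284–302.

Forrester, P. J. 2023. On the gamma difference distribution. arXiv:2309.09516.

Gallager, R. G. 2013. *Stochastic Processes: Theory for Applications.* Cambridge University Press.

Jang, C.; Won, J.; Jun, S.; Chung, C. K.; Joo, K.; and Noh, Y.-K. 2025. On the information processing of one-dimensional Wasserstein distances with finite samples. arXiv:2511.12881.

Janson, S.; Martinez, L.; and Zeilberger, D. 2025. How many coin tosses would you need until you get $n$ Heads or $m$ Tails? arXiv:2512.07803.

Kapelko, R. 2015. On the moment distance of Poisson processes. arXiv:1507.01048.

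Kranakis, E. 2014. On the event distance of Poisson processes with applications to sensors. *Discrete Applied Mathematics* 179: 152–162.

Marshall, A. W.; and Proschan, F. 1965. An inequality for convex functions involving majorization. *Journal of Mathematical Analysis and Applications* 12: 87–90.

Ross, S. M. 2014. *Introduction to Probability Models*, 11th edition. Academic Press.

Wald, A. 1944. On cumulative sums of random variables. *Annals of Mathematical Statistics* 15: 283–296.

## Appendix A: Proofs and Derivations

### A.1 Proof of Proposition 3.1

***Proof of (i).*** Put $n=k+l$ and $S_j=\xi_1+\cdots+\xi_j$. Let $a$ be the position of the $k$-th one in the label sequence, and $b$ the position of the $l$-th zero. Exactly $|a-b|$ gaps separate $x_k$ from $y_l$, and the gaps are independent of the labels. Hence $\mathbb E|x_k-y_l|=\mathbb E|a-b|/\Lambda$.

The first $\min(a,b)$ labels contain at most $k$ ones and at most $l$ zeros. The first $\max(a,b)$ labels contain at least $k$ ones and at least $l$ zeros. So $n$ lies between $a$ and $b$, and

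$$
\mathbb E|x_k-y_l|=\frac{\mathbb E|a-n|+\mathbb E|b-n|}{\Lambda}. \tag{5}
$$

The set $J=\{j:\min(a,n)<j\le\max(a,n)\}$ has $|a-n|$ positions, of which $|S_n-S_a|=|S_n-k|$ carry a one. We have $j\in J$ precisely when exactly one of $a<j$ and $n<j$ holds. This event is determined by $\xi_1,\dots,\xi_{j-1}$, so it is independent of $\xi_j$. Summing nonnegative terms gives

$$
\mathbb E|S_n-k|=\sum_{j\ge1}\mathbb P(j\in J,\ \xi_j=1)=p\sum_{j\ge1}\mathbb P(j\in J)=p\,\mathbb E|a-n|.
$$

The same argument for the zeros gives

$$
q\,\mathbb E|b-n|=\mathbb E|(n-S_n)-l|=\mathbb E|S_n-k|.
$$

Since $\Lambda p=\lambda_1$ and $\Lambda q=\lambda_2$, substituting these two equalities into (5) proves (2). Taking $l=k$ gives (3). $\blacksquare$

***Proof of (ii).*** Write $1/\lambda_1=c+d$ and $1/\lambda_2=c-d$, so that $c=1/C$ is fixed. The variables $G=\lambda_1x_k$ and $H=\lambda_2y_k$ are i.i.d. Erlang with shape $k$ and rate $1$, and

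$$
x_k-y_k=c(G-H)+d(G+H).
$$

Exchanging $G$ and $H$ preserves their joint law and changes the sign of the first term only. Averaging the two versions with $\tfrac12(|u+v|+|-u+v|)=\max(|u|,|v|)$ yields

$$
\mathbb E|x_k-y_k|=\mathbb E\max\bigl\{c|G-H|,\ |d|(G+H)\bigr\}.
$$

If $|d|$ is raised to $d'>|d|$, the maximum never decreases, and it strictly increases on the event $\{c|G-H|<d'(G+H)\}$. This event has positive probability, since $(G,H)$ has a positive density on $(0,\infty)^2$ and the inequality holds near the diagonal. As $2|d|=|1/\lambda_1-1/\lambda_2|$, the claim follows. $\blacksquare$

### A.2 Proof of Proposition 3.2

***Proof.*** The variable $Z=(x_k-y_k)/k$ has mean $\delta\ge0$ and variance $(\lambda_1^{-2}+\lambda_2^{-2})/k$. Since $|s_k-\delta|=\bigl||Z|-|\delta|\bigr|\le|Z-\delta|$, we obtain

$$
(\mathbb E[s_k]-\delta)^2+\operatorname{Var}[s_k]=\mathbb E[(s_k-\delta)^2]\le\operatorname{Var}[Z].\qquad\blacksquare
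$$

### A.3 Proof of Proposition 3.3

***Proof.*** Put $n=k+l$ and $\kappa=1/\lambda_1+1/\lambda_2$, so that $\kappa p=1/\lambda_2$. Realize $M$ as the number of spikes of the second process in $(0,\Delta t]$, and set $R=(y_l-\Delta t)^+$. Then

$$
|x_k+\Delta t-y_l|=|x_k-R|+(\Delta t-y_l)^+. \tag{6}
$$

For the first term, we claim that

$$
\mathbb E\bigl[|x_k-R|\bigm|M\bigr]=\kappa\,\mathbb E\bigl[|I-k|\bigm|M\bigr]-\frac{(M-l)^+-(M-n)^+}{\lambda_2}. \tag{7}
$$

If $M<l$, then $R$ is the $(l-M)$-th spike time of the second process restarted at $\Delta t$. The restarted process is Poisson with rate $\lambda_2$, and it is independent of $M$ and of the first process. So (7) is (2) with ranks $k$ and $l-M$.

If $M\ge l$, then $R=0$, and the left side of (7) is $k/\lambda_1$. In this case $I\le k$, so

$$
\kappa\,\mathbb E\bigl[|I-k|\bigm|M\bigr]=\kappa k-\kappa p\,(n-M)^+=\frac k{\lambda_1}+\frac{k-(n-M)^+}{\lambda_2}.
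$$

Since $k-(n-M)^+=(M-l)-(M-n)^+$, equation (7) holds again.

For the second term of (6), note that $(M-l)^+$ counts the spikes of the second process in $(y_l,\Delta t]$. Given $y_l$, the later spikes form a Poisson process of rate $\lambda_2$, so

$$
\mathbb E[(\Delta t-y_l)^+]=\frac{\mathbb E[(M-l)^+]}{\lambda_2}.
$$

Adding this to the expectation of (7) proves (4). $\blacksquare$

## Appendix B: Validation in Special Cases

These checks are not used in the proofs.

**First spikes.** For $k=l=1$, formula (2) gives $\kappa(p^2+q^2)=p/\lambda_2+q/\lambda_1$. Memorylessness gives the same value, by conditioning on which process fires first.

**Equal rates.** For $\lambda_1=\lambda_2=\lambda$, de Moivre's formula (Diaconis and Zabell 1991) reads $\mathbb E|S_{2k}-k|=k\binom{2k}{k}4^{-k}$. Then (2) gives

$$
\mathbb E|x_k-y_k|=\frac{2k}{\lambda}\binom{2k}{k}4^{-k},
$$

which agrees with the first moment in Theorem 7 of Kapelko (2015).

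**Shifted first spikes.** For $k=l=1$ and $u=\lambda_2\Delta t$, we have

$$
\mathbb E|I-1|=e^{-u}(p^2+q^2)+1-e^{-u}-pue^{-u},\qquad \mathbb E[(M-2)^+]=u-2+(2+u)e^{-u}.
$$

Formula (4) becomes

$$
\mathbb E|x_1+\Delta t-y_1|=e^{-u}\,\mathbb E|x_1-y_1|+\Delta t+(1-e^{-u})\left(\frac1{\lambda_1}-\frac1{\lambda_2}\right),
$$

which is the expression in Section 3.2 of Jang et al. (2025).
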